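# The Sharp Sobolev Exponent of the Solution Mapping of Monotone, Uniquely Solvable Symmetric Cone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao and Chen proved that a monotone linear transformation on a Euclidean Jordan algebra has the ultra P-property and the globally uniquely solvable (GUS) property whenever its complementarity solution mapping is Lipschitz continuous. We determine how much of the converse holds on the Sobolev scale. For a nonpolyhedral symmetric cone, put $p_*=9/4$ if some irreducible factor is a real semidefinite cone of order at least two, and $p_*=5/2$ otherwise. We prove that the solution mapping of every monotone linear transformation with the GUS-property belongs to $W^{1,p}_{\rm loc}$ for all $1\le p<p_*$. On every nonpolyhedral symmetric cone, we construct such a transformation whose solution mapping does not belong to $W^{1,p_*}_{\rm loc}$. If the cone is a product of second-order cones, the example can be chosen with the ultra P-property.

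## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$. For a linear transformation $L:\mathbb V\to\mathbb V$ and $q\in\mathbb V$, the symmetric cone linear complementarity problem $\mathrm{SCLCP}(L,\mathcal K,q)$ asks for $x$ with

$$x\in\mathcal K,\qquad Lx+q\in\mathcal K,\qquad \langle x,Lx+q\rangle=0. \tag{1.1}$$

The transformation $L$ has the GUS-property if (1.1) has exactly one solution $\phi_L(q)$ for each $q$.

For the nonnegative orthant, the GUS-property makes $\phi_L$ Lipschitz continuous [1]. The nonpolyhedral case is different. Extending semidefinite results of Chen and Qi [2] and Balaji et al. [3], Miao and Chen [4] showed that the uniform Cartesian P-property suffices for Lipschitz continuity. They also showed that a monotone $L$ with a Lipschitz solution mapping has the ultra P-property of [5] and the GUS-property [4, Theorem 3.8]. On the other hand, [4, Example 4.2] is a monotone transformation with the GUS-property whose solution mapping is not Lipschitz. This leaves the question of how much of the Lipschitz estimate can be recovered from the conclusions of their theorem.

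We measure this by averaging over the data. Let $B$ be the closed unit ball of $\mathbb V$. We call $\phi_L$ *Lipschitz in the mean of order $p$* if, for some $\kappa$,

$$\Big(\int_B\|\phi_L(q+v)-\phi_L(q)\|^p\,dq\Big)^{1/p}\le\kappa\|v\|\qquad\text{for all }v\in B. \tag{1.2}$$

The mapping $\phi_L$ is positively homogeneous. Hence $p=\infty$ corresponds to Lipschitz continuity, and for $p>1$ the inequality (1.2) is equivalent to $\phi_L\in W^{1,p}_{\rm loc}$ [6, Proposition 9.3]. For $p>1$, it implies that the local Lipschitz constant at a uniformly random $q\in B$ has a finite $p$th moment.

Earlier stability results mainly concern a given solution. Pang, Sun, and Sun [7] characterized strong stability for semidefinite and Lorentz cone problems. Ma and Sun [8] recently proved that the Aubin property and strong regularity coincide over $C^2$-cone reducible sets. These results do not estimate the derivative when Lipschitz continuity fails. The closest general estimate known to us is that monotone mappings have locally bounded variation [9]. Since $-\phi_L$ is monotone when $L$ is, this gives (1.2) for $p=1$. Two ideas from other areas lie behind our approach. Sharp Sobolev exponents replace Lipschitz estimates for roots of polynomials [10], and tails of condition numbers can be bounded by volumes of neighborhoods of ill-posed data [11].

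For nonpolyhedral $\mathcal K$, define

$$p_*=\begin{cases}9/4,&\text{if }\mathbb V\text{ has a simple factor isomorphic to }S^n\text{ for some }n\ge2,\\ 5/2,&\text{otherwise.}\end{cases} \tag{1.3}$$

Here $S^n$ is the algebra of real symmetric matrices. The three-dimensional second-order cone is isomorphic to $S^2_+$ and belongs to the first case.

In Theorem 3.4, we prove (1.2) for every monotone $L$ with the GUS-property and every $1\le p<p_*$. In particular, these solution mappings are always Lipschitz in mean square. In Theorem 4.3, we construct on every nonpolyhedral symmetric cone a monotone $L$ with the GUS-property for which (1.2) fails at $p=p_*$. Thus (1.3) is the exact threshold for each cone, and it does not deteriorate with the rank or the number of factors. On products of second-order cones, the examples can be given the ultra P-property, so both conclusions of [4, Theorem 3.8] together yield no better exponent there.

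Throughout, $L^T$ is the adjoint of $L$, $I$ is the identity transformation, and dimensions are taken over $\mathbb R$. The letter $C$ denotes positive constants that may depend on the fixed data and may change from line to line.

## 2. Preliminaries

The facts on Jordan algebras collected here can be found in [12].

The algebra $\mathbb V$, with identity $e$, is a product of simple algebras. Those of rank two are the second-order cone algebras. Those of rank $r\ge3$ consist of the Hermitian $r\times r$ matrices over $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, or, if $r=3$, over the octonions. We use the trace inner product. This loses no generality, because passing to it amounts to multiplying each simple component of $Lx+q$ by a positive constant.

### The Peirce Decomposition

For an idempotent $c$, let $\mathbb V(c,\lambda)=\{x:c\circ x=\lambda x\}$. The spaces with $\lambda=1,\frac12,0$ decompose $\mathbb V$ orthogonally. If $x,y\in\mathcal K$ and $\langle x,y\rangle=0$, then $x\in\mathbb V(c,1)$ and $y\in\mathbb V(c,0)$ for some $c$. These two subspaces meet $\mathcal K$ in faces.

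A Jordan frame $\{e_1,\dots,e_r\}$ gives the finer decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$. In a simple algebra $\mathbb U$ of rank at least two, all $\mathbb U_{ij}$ with $i\ne j$ have the same dimension $d$, the *Peirce constant*. We have $d=1$ exactly when $\mathbb U\cong S^n$. Therefore

$$p_*=2+\tfrac14\min_{\mathbb U}\min\{d,2\}, \tag{2.1}$$

where $\mathbb U$ runs over the simple factors of rank at least two.

Let $h\in\mathbb U(c,1)$ and $\eta\in\mathbb U(c,0)$ have eigenvalues $h_i$ and $\eta_j$ in a common frame. Multiplication by $h$ and by $\eta$ acts on $\mathbb U_{ij}\subset\mathbb U(c,\frac12)$ as $h_i/2$ and $\eta_j/2$. Consequently,

$$\theta\mapsto\langle h\circ\theta,\eta\circ\theta\rangle\ \text{ has rank }\ d\cdot\operatorname{rank}h\cdot\operatorname{rank}\eta\ \text{ on }\mathbb U(c,\tfrac12). \tag{2.2}$$

### Automorphisms

Let $\mathcal G$ be the identity component of the automorphism group of the algebra $\mathbb V$. It is the product of the corresponding compact groups of the simple factors, and each of these is transitive on the Jordan frames of its factor. The Lie algebra of $\mathcal G$ consists of the derivations, which are skew-symmetric.

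If $D$ is a derivation and $c$ is an idempotent, then $\theta=Dc\in\mathbb V(c,\frac12)$. Every such $\theta$ arises from the derivation $Dx=4\theta\circ(c\circ x)-4c\circ(\theta\circ x)$. Applying $D$ to $c\circ x=\lambda x$ gives

$$\begin{aligned}Dh-2\theta\circ h&\in\mathbb V(c,1)&&\text{for }h\in\mathbb V(c,1),\\ Dg-2\theta\circ g&\perp\mathbb V(c,0)&&\text{for }g\in\mathbb V(c,\tfrac12).\end{aligned} \tag{2.3}$$

For a fixed Jordan frame and measurable $f\ge0$, [12, Theorem VI.2.3], applied to each factor, gives

$$\int_{\mathbb V}f(z)\,dz=C\int_{\mathcal G}\int_{\mathbb R^r}f\Big(k\sum_i\lambda_ie_i\Big)\prod_{i<j}|\lambda_i-\lambda_j|^{\dim\mathbb V_{ij}}\,d\lambda\,dk, \tag{2.4}$$

where $dk$ is Haar measure.

### The Normal Map

Let $\Pi$ be the metric projection onto $\mathcal K$. The solutions of (1.1) correspond bijectively, through $x=\Pi(z)$, to the solutions of

$$N(z):=\Pi(z)-z-L\Pi(z)=q. \tag{2.5}$$

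Up to sign, $N$ is Robinson's normal map [13]. The projection is smooth near an invertible $z$ with eigenvalues $\lambda_i$. Its derivative $\Omega=\Pi'(z)$ acts on the Peirce spaces of the frame of $z$ by the scalars

$$\Omega_{ij}=\frac{\max\{\lambda_i,0\}+\max\{\lambda_j,0\}}{|\lambda_i|+|\lambda_j|}; \tag{2.6}$$

see [14]. We write $J(z)=-N'(z)=L\Omega+I-\Omega$.

**Definition 2.1** (see [5, 15]). A linear transformation $L$

(a) is *monotone* if $\langle Lx,x\rangle\ge0$ for all $x$;

(b) has the *P-property* if $x=0$ whenever $x$ and $Lx$ operator commute and $-x\circ Lx\in\mathcal K$;

(c) has the *ultra P-property* if, for every invertible linear $\Gamma$ with $\Gamma\mathcal K=\mathcal K$ and every idempotent $c\neq0$, the compression of $\Gamma^TL\Gamma$ to $\mathbb V(c,1)$ has the P-property.

Automorphisms and derivations act componentwise on $\mathbb V\times\mathbb V$. On this space, put

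$$\omega\big((h,g),(h',g')\big)=\langle h,g'\rangle+\langle h',g\rangle,\qquad \mathcal P(c)=\mathbb V(c,1)\times\mathbb V(c,0).$$

**Definition 2.2.** A subspace $W\subset\mathbb V\times\mathbb V$ is *admissible* if $\omega$ vanishes on $W\times W$ and $W\cap\mathcal P(c)=\{0\}$ for every idempotent $c$, including $0$ and $e$.

Admissibility is preserved by $\mathcal G$ and by exchanging the two components. Part (a) of the next lemma is a form of the known equivalence of the P- and GUS-properties for monotone transformations [15].

**Lemma 2.3.** (a) *A monotone $L$ has the GUS-property if and only if $W_L=\{(h,Lh):\langle h,Lh\rangle=0\}$ is admissible. In that case $N$ is a homeomorphism of $\mathbb V$.*

(b) *Every admissible $W$ satisfies $\dim W<\dim\mathbb V$.*

*Proof.* (a) By monotonicity, $\langle h,Lh\rangle=0$ means $(L+L^T)h=0$. So $W_L$ is a subspace on which $\omega$ vanishes. Let $(h,g)\in W_L\cap\mathcal P(c)$, and split $h$ and $g$ into positive and negative parts. Both $h^+$ and $h^-$ solve (1.1) for $q=g^+-Lh^+=g^--Lh^-$. The GUS-property therefore forces $h=g=0$.

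Conversely, let $W_L$ be admissible, and let $x_1,x_2$ solve (1.1), with $y_i=Lx_i+q$. Then

$$0\le\langle x_1-x_2,y_1-y_2\rangle=-\langle x_1,y_2\rangle-\langle x_2,y_1\rangle\le0.$$

Thus $\langle x_1+x_2,y_1+y_2\rangle=0$, and $(x_1-x_2,y_1-y_2)\in W_L\cap\mathcal P(c)$ for some $c$. Hence $x_1=x_2$, and $N$ is injective. By invariance of domain, $N$ is open. It is positively homogeneous, so it is onto.

(b) Since $W\cap\mathcal P(0)=\{0\}$, the first projection is injective on $W$. If $\dim W=\dim\mathbb V$, then $W$ is the graph of a skew-symmetric $A$. The minimax theorem on the elements of $\mathcal K$ of trace one gives $\max_x\min_y\langle y,Ax\rangle=\min_y\max_x\langle y,Ax\rangle\ge0$. So some nonzero $x\in\mathcal K$ has $Ax\in\mathcal K$. As $\langle x,Ax\rangle=0$, the pair $(x,Ax)$ lies in some $\mathcal P(c)$, a contradiction. □

## 3. Main Results

In this section $\mathcal K$ is nonpolyhedral. We first bound $J(z)^{-1}$ in terms of the angle between two subspaces. We then show that this angle is rarely small.

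For subspaces $X\neq\{0\}$ and $W$, let $\delta(X,W)=\min\{\operatorname{dist}(x,W):x\in X,\ \|x\|=1\}$. For an idempotent $c$ and a primitive idempotent $u\in\mathbb V(c,1)$, enlarge $\mathcal P(c)$ to

$$\mathcal N(c,u)=\mathbb V(c,1)\times\Big(\mathbb V(c,0)\oplus\big[\mathbb V(c,\tfrac12)\cap\mathbb V(u,\tfrac12)\big]\Big). \tag{3.1}$$

**Lemma 3.1.** *Let $L$ be monotone with the GUS-property. Let $z=k\sum_i\lambda_ie_i$ be invertible, with $k\in\mathcal G$ and $\|z\|\le R$. Choose $b$ with $|\lambda_b|$ minimal, put $\mu=\min_{i\ne b}|\lambda_i|$, and let $c$ be the sum of the $e_i$ with $\lambda_i\lambda_b>0$. Let $W=W_L$ if $\lambda_b>0$, and let $W$ be $W_L$ with its components exchanged otherwise. Then the least singular value $\sigma$ of $J(z)$ satisfies*

$$C\sigma\ge|\lambda_b|+\mu\,\delta\big(k\mathcal N(c,e_b),W\big)^2, \tag{3.2}$$

*where $C$ depends only on $\mathbb V$, $L$, and $R$.*

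*Proof.* Take a unit vector $v$ with $\|Jv\|=\sigma$, and put $h=\Omega v$ and $g=(\Omega-I)v$. Then $\|(h,g)\|\ge1/\sqrt2$ and $Lh-g=Jv$. Pairing the last equation with $h$ gives

$$\langle h,Lh\rangle+\sum_{\lambda_i>0>\lambda_j}\Omega_{ij}(1-\Omega_{ij})\|v_{ij}\|^2\le\sigma, \tag{3.3}$$

where the Peirce components refer to the frame of $z$. So $h$ is within $C\sqrt\sigma$ of $\ker(L+L^T)$, and $(h,g)$ is within $C\sqrt\sigma$ of $W_L$. By (2.6) and (3.3), we also have

$$\|v_{ij}\|^2\le\frac{C\sigma}{\min\{|\lambda_i|,|\lambda_j|\}}\qquad(\lambda_i>0>\lambda_j). \tag{3.4}$$

Suppose that $\lambda_b>0$. By (3.4), the pair $(h,g)$ is within $C\sqrt{\sigma/\lambda_b}$ of $k\mathcal P(c)$. Admissibility and compactness of $\mathcal G$ bound $\delta(k\mathcal P(c),W)$ away from zero. Hence $C\sigma\ge\lambda_b$.

For $\lambda_j<0$ we have $\Omega_{bj}\le\frac12$, so (3.3) gives $\|h_{bj}\|^2\le\sigma$. Using (3.4) for $i\ne b$, we see that $(h,g)$ is within $C\sqrt{\sigma/\mu}$ of $k\mathcal N(c,e_b)$. Therefore $\delta(k\mathcal N(c,e_b),W)^2\le C\sigma/\mu$, and (3.2) follows. If $\lambda_b<0$, exchange $h$ with $g$, and $\Omega_{ij}$ with $1-\Omega_{ij}$. □

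The next lemma limits the order of contact between $W$ and the moving subspace $k\mathcal N(c,u)$. The idea is that contact of too high an order would force $W$ to have the dimension excluded by Lemma 2.3(b).

**Lemma 3.2.** *Let $\mathbb U$ be simple, with Peirce constant $d$ and derivation algebra $\mathfrak g$. Let $c\ne e$ be an idempotent, $u\in\mathbb U(c,1)$ a primitive idempotent, and $\mathcal N=\mathcal N(c,u)$. Let $W\subset\mathbb U\times\mathbb U$ be admissible, let $0\ne w\in W\cap\mathcal N$, and put*

$$T=\{(D,n)\in\mathfrak g\times\mathcal N:Dw+n\in W\}.$$

*Then $\dim T\le\dim\mathfrak g+1$. If equality holds, there is a linear functional $\ell$ vanishing on $W+\mathcal N+\mathfrak gw$ such that the quadratic form*

$$Q_\ell(D,n)=\ell(D^2w+2Dn)$$

*has rank at least $\min\{d,2\}$ on $T$.*

*Proof.* **Step 1: notation and a matrix model.** Write $\mathbb U_\lambda=\mathbb U(c,\lambda)$ and

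$$\mathcal C=\mathbb U_1\times(\mathbb U_{1/2}\oplus\mathbb U_0),\qquad \mathcal C'=(\mathbb U_1\oplus\mathbb U_{1/2})\times\mathbb U.$$

Then $\mathcal N\subset\mathcal C\subset\mathcal C'$ and $\mathfrak g\mathcal C\subset\mathcal C'$, and $\mathcal C$ is its own $\omega$-orthogonal complement. For $v\in\mathcal C$, let $H_v$ be its first component and $G_v$ the $\mathbb U_{1/2}$-part of its second component. Put $H=H_w$, $G=G_w$, and

$$[v,v']=2(H_v\circ G_{v'}-H_{v'}\circ G_v)\in\mathbb U_{1/2}.$$

By (2.3) and the skew-symmetry of derivations,

$$\omega(Dv,v')=\langle Dc,[v,v']\rangle\qquad(v,v'\in\mathcal C,\ D\in\mathfrak g). \tag{3.5}$$

Admissibility, applied to the idempotents $0$, $c$, and $c-u$, gives two facts:

(i) if $v\in W\cap\mathcal C$ and either $H_v=0$ or $G_v=0$, then $v=0$;

(ii) if $v\in W\cap\mathcal N$ and $u\circ H_v=0$, then $v=0$.

The subalgebra $\mathfrak g_0=\{D:Dc=0\}$ preserves each $\mathbb U_\lambda$. Define subspaces of $\mathcal C$ by

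$$M=W\cap(\mathcal N+\mathfrak g_0w),\qquad M_0=\{v\in M:[w,v]=0\}.$$

Let $a$ be the rank of $c$. We claim that

$$\dim(\mathcal N+\mathfrak g_0w)=\dim\mathcal N+d(a-1),\qquad \dim M_0\le d(a-1)+1. \tag{3.6}$$

If $a=1$, then $\mathcal N=\mathcal C$, and (ii) gives $M=M_0=\mathbb Rw$. So (3.6) holds.

If $a\ge2$, then $\mathbb U$ is a matrix algebra over $\mathbb F$ of order $a+s\ge3$, with $\dim\mathbb F=d$. Take $u$ to be the first diagonal unit and $c$ the sum of the first $a$ diagonal units. Then $H_v$ is a Hermitian $a\times a$ matrix, $G_v$ is an $a\times s$ matrix, and

$$[v,v']=H_vG_{v'}-H_{v'}G_v.$$

An element $v\in\mathcal C$ lies in $\mathcal N$ exactly when $G_v$ vanishes outside its first row. If $s\ge2$, then $\mathbb F$ is associative, and we may make a unitary change of the last $s$ coordinates. Thus, in all cases, we may assume that $G$ has a single nonzero entry $\gamma$, in position $(1,1)$.

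Denote the first columns of $H_v$ and $G_v$ by $y_v$ and $\beta_v$. Put $y=y_w$, which is nonzero by (ii). A Hermitian matrix of rank $j$ acts on $\mathbb F^a$ with real rank $dj$. In particular, if $H$ has rank one, its range is $y\mathbb F$. In that case $H$ is semidefinite, so the first entry $H_{11}$ of $y$ is nonzero.

As $D$ runs over $\mathfrak g_0$, the element $\psi=Du$ runs over $\mathbb U_1\cap\mathbb U(u,\frac12)$. By (2.3) for the idempotent $u$, row $i\ge2$ of $DG$ is $(\psi_{i1}\gamma,0,\dots,0)$. Hence $\mathcal N+\mathfrak g_0w$ consists of the $v\in\mathcal C$ for which $G_v$ is supported on the union of its first row and first column. This proves the equality in (3.6).

For $v\in M$, the columns of $[w,v]$ are

$$H\beta_v-y_v\gamma,\quad y(G_v)_{12},\quad\dots,\quad y(G_v)_{1s}. \tag{3.7}$$

Let $M_1$ consist of the $v\in M$ for which $G_v$, or equivalently $[w,v]$, vanishes outside the first column. Then $M_0\subset M_1$. By (i), the map $v\mapsto\beta_v$ is injective on $M_1$. By (3.7), it sends $M_0$ into

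$$X_0=\{\beta\in\mathbb F^a:(H\beta)_1\in\mathbb R\gamma\}.$$

The first row of $H$ is nonzero, so $X_0$ has codimension $d-1$. This proves (3.6).

**Step 2: the dimension of $T$.** Let $T_0=T\cap(\mathfrak g_0\times\mathcal N)$ and $\Theta=\{Dc:(D,n)\in T\}$. Since $\omega$ vanishes on $W$ and on $\mathcal C$, (3.5) gives $\Theta\perp[w,M]$. Together with (3.6), this yields

$$\dim\Theta\le\dim\mathbb U_{1/2}-\dim M+\dim M_0,\qquad \dim T_0=\dim\mathfrak g_0-d(a-1)+\dim M.$$

Now $\dim T=\dim\Theta+\dim T_0$ and $\dim\mathfrak g=\dim\mathfrak g_0+\dim\mathbb U_{1/2}$. Therefore $\dim T\le\dim\mathfrak g+1$.

Assume from now on that equality holds. Then $\Theta$ is the orthogonal complement of $[w,M]$ in $\mathbb U_{1/2}$. If $a\ge2$, then also $v\mapsto\beta_v$ maps $M_0$ onto $X_0$.

**Step 3: mixed terms.** Let $(D,n)\in T$ and $v\in M$. Write $v=D'w+n'$ with $(D',n')\in T_0$. Suppose that $Dv\notin W+\mathcal C+\mathfrak gw$, and choose $\ell$ vanishing on this subspace with $\ell(Dv)\ne0$. Then $Q_\ell(D',n')=0$, whereas the polar form of $Q_\ell$ at $(D,n)$ and $(D',n')$ is

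$$\ell\big(Dv+D'n+\tfrac12(D'D-DD')w\big)=\ell(Dv)\ne0.$$

So $Q_\ell$ has rank at least two, and we are done. We may therefore assume that

$$Dv\in W+\mathcal C+\mathfrak gw\qquad\text{for all }(D,n)\in T,\ v\in M. \tag{3.8}$$

Here $W$ can be replaced by $W\cap\mathcal C'$, since all the other terms lie in $\mathcal C'$.

**Step 4: the subspace $W\cap\mathcal C'$ is large.** Put

$$\Lambda=\{x\in\mathcal C:\omega(x,W\cap\mathcal C')=0\},\qquad\Lambda_0=\{x\in\Lambda:[w,x]=0\}.$$

Then $M\subset\Lambda$ and $M_0\subset\Lambda_0$. For $x\in\Lambda$, pairing with $Dw+n$, where $(D,n)\in T$, gives $[w,x]\perp\Theta$. For $x\in\Lambda_0$, we have $\omega(\mathfrak gw,x)=0$ by (3.5), so (3.8) gives $[M,x]\perp\Theta$. Hence

$$\Lambda=M+\Lambda_0,\qquad[M,\Lambda_0]\subset[w,M]. \tag{3.9}$$

We claim that

$$\Lambda_0\subset M_0+(\{0\}\times\mathbb U_0). \tag{3.10}$$

If $a=1$, then $[w,x]=0$ says that $(H_x,G_x)$ is a real multiple of $(H,G)$, which proves the claim.

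Let $a\ge2$. Put $X_1=\{\beta_v:v\in M_1\}$, and regard $E=[w,M_1]$ as a subspace of $\mathbb F^a$. By (3.7), $E$ contains every element of $[w,M]$ that is supported on the first column. Moreover,

$$\dim E=\dim X_1-\dim X_0=d-1-\operatorname{codim}X_1.$$

A nonzero Hermitian matrix has real rank at least $d$. Thus, for Hermitian $H'$,

$$\dim(H'X_1)\le\dim E\quad\Longrightarrow\quad H'=0. \tag{3.11}$$

We also have

$$M\ne M_1\quad\Longrightarrow\quad\operatorname{rank}H=1. \tag{3.12}$$

Indeed, let $v'\in M$ have $(G_{v'})_{1j}\ne0$ for some $j\ge2$. Then $\mathbb F$ is associative. For $v\in M_0$, column $j$ of $[v,v']$ is $y_v(G_{v'})_{1j}$, and it lies in $y\mathbb F$ by (3.7) and (3.9). Hence $H\beta_v=y_v\gamma\in y\mathbb F$. The $\mathbb F$-subspace $\{\beta:H\beta\in y\mathbb F\}$ therefore contains $X_0$. Its real codimension is less than $d$, so it is all of $\mathbb F^a$. This proves (3.12).

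Now let $x\in\Lambda_0$, and let $\xi$ be column $j\ge2$ of $G_x$, if there is such a column. From $[w,x]=0$ we get $H\xi=0$. So $\xi=\beta_{v'}$ for some $v'\in M_0$, and (3.7) shows that the first column and first row of $H_{v'}$ vanish. For $v\in M_1$, applying (3.9) to $[v,v']$ gives

$$H_v\xi-H_{v'}\beta_v\in E.$$

Here $H_v\xi$ is column $j$ of $[v,x]\in[w,M]$. If $M=M_1$, this column is zero, and $H_{v'}X_1\subset E$. Otherwise the column lies in $y\mathbb F$, and

$$H_{v'}X_1\subset\{\zeta\in E+y\mathbb F:\zeta_1=0\}.$$

The right side has dimension at most $\dim E$, because $H_{11}\ne0$ by (3.12). In both cases (3.11) and (i) give $v'=0$, so $\xi=0$.

Thus $G_x$ is supported on its first column, which belongs to $X_0$ because $[w,x]=0$. After subtracting an element of $M_0$, we may assume that $G_x=0$. Then (3.9) gives $H_xX_1\subset E$, and $H_x=0$ by (3.11). This proves (3.10).

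It follows that $\dim\Lambda\le\dim M+\dim\mathbb U_0$. The form $\omega$ pairs $\mathcal C$ nondegenerately with $(\mathbb U\times\mathbb U)/\mathcal C$. Consequently,

$$\dim(W\cap\mathcal C')=\dim(W\cap\mathcal C)+\dim\mathcal C-\dim\Lambda\ge\dim\mathbb U-\dim\mathbb U_0. \tag{3.13}$$

**Step 5: the functional.** Consider the map $W\to\mathbb U_0$ that sends $(h,g)$ to the $\mathbb U_0$-part of $h$. Its kernel is $W\cap\mathcal C'$. By (3.13) and Lemma 2.3(b), it is not onto. Choose $0\ne\eta\in\mathbb U_0$ orthogonal to its range, and put $\ell(h,g)=\langle\eta,h\rangle$. Then $\ell$ vanishes on $W+\mathcal C'$, which contains $W+\mathcal N+\mathfrak gw$. Applying (2.3) to $c$ and to $e-c$, we obtain

$$Q_\ell(D,n)=-\langle D\eta,DH\rangle=4\langle H\circ\theta,\eta\circ\theta\rangle,\qquad\theta=Dc.$$

It remains to bound the rank of this form on $\Theta$.

If $a=1$, then $\Theta=\mathbb U_{1/2}$, and the rank is at least $d$ by (2.2).

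If $\operatorname{rank}H\ge2$, then $M=M_1$ by (3.12), so $\Theta$ has codimension $\dim E\le d-1$. Restriction to $\Theta$ lowers the rank by at most $2(d-1)$. By (2.2), the remaining rank is at least two.

Finally, let $a\ge2$ and $\operatorname{rank}H=1$. The form depends only on the orthogonal projection of $\theta$ onto $Y=H\circ\mathbb U_{1/2}$, the space of matrices with all columns in $y\mathbb F$. We show that $[w,M]\cap Y=\{0\}$. Then $\Theta$ projects onto $Y$, and the rank is at least $d$ by (2.2).

Since $H_{11}\ne0$, any vector of $\mathbb F^a$ can be moved into $X_0$ by changing its first entry. Hence $M=M_0+(W\cap\mathcal N)$, and it suffices to consider $v\in W\cap\mathcal N$ with $[w,v]\in Y$. Subtracting a real multiple of $w$ does not change $[w,v]$, so we may assume that $(H_v)_{11}=0$. By (3.7), $y_v\gamma\in y\mathbb F$. The first entry of this vector is zero, so $y_v=0$. Now (ii) gives $v=0$. □

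**Lemma 3.3.** *Let $W\subset\mathbb V\times\mathbb V$ be admissible, let $c$ be an idempotent, and let $u\in\mathbb V(c,1)$ be a primitive idempotent. Then*

$$\int_{\mathcal G}\delta\big(k\mathcal N(c,u),W\big)^{-2t}\,dk<\infty\qquad\text{for }0<t<p_*-2. \tag{3.14}$$

*Proof.* Write $\mathbb V=\mathbb U\times\mathbb V'$, where $\mathbb U$ is the simple factor containing $u$. Accordingly, write $c=(c_1,c')$, $k=(k_1,k')$, and $\mathcal N(c,u)=\mathcal N\oplus\mathcal P'$. Here $\mathcal N=\mathcal N(c_1,u)$ is formed in $\mathbb U$, and $\mathcal P'=\mathcal P(c')$ is formed in $\mathbb V'$.

If $c_1$ is the identity of $\mathbb U$, then $\mathcal N(c,u)=\mathcal P(c)$, and the integrand is bounded. Otherwise $\mathbb U$ has rank at least two. Put $\rho=\min\{d,2\}$. By (2.1), it suffices to prove that, for small $\varepsilon$,

$$\operatorname{meas}\{k:\delta(k\mathcal N(c,u),W)\le\varepsilon\}\le C\varepsilon^{\rho/2}\log(1/\varepsilon). \tag{3.15}$$

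By admissibility, $W\cap k'\mathcal P'=\{0\}$ for every $k'$. So the orthogonal projection $P_{k'}$ onto $(W+k'\mathcal P')^\perp$ depends smoothly on $k'$. By compactness, a unit vector of $k_1\mathcal N\oplus k'\mathcal P'$ that is close enough to $W$ has its $k_1\mathcal N$-part bounded away from zero. Thus it suffices to prove the bound in (3.15) for the projection to $\mathcal G$ of

$$\Sigma_\varepsilon=\{(k,n):n\in\mathcal N,\ \|n\|=1,\ \|P_{k'}k_1n\|\le\varepsilon\}.$$

By compactness again, we may work near one point $(\bar k,w)$ of $\Sigma_0$. Replacing $W$ by $\bar k^{-1}W$, we may assume that $\bar k=I$.

The kernel of $P_I$ on $\mathbb U\times\mathbb U$ is $W'=(W+\mathcal P')\cap(\mathbb U\times\mathbb U)$. The form $\omega$ vanishes on $W'$, because it vanishes on $W$ and on $\mathcal P'$. For an idempotent $c_2\in\mathbb U$, an element of $W'\cap\mathcal P(c_2)$ is the $\mathbb U$-part of an element of $W\cap\mathcal P(c_2+c')$, and so it is zero. Hence $W'$ is admissible, and Lemma 3.2 applies to $W'$ and $w$.

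For $D\in\mathfrak g$ and $n\in\mathcal N\cap w^\perp$, put

$$\Psi(D,n;k')=P_{k'}\exp(D)(w+n).$$

In these local coordinates, $\Sigma_\varepsilon$ lies in $\{\|\Psi\|\le C\varepsilon\}$. Let $\Psi_1$ be the derivative of $\Psi$ in $(D,n)$ at $(0,0;I)$. Its kernel is a complement of $\mathbb R(0,w)$ in $T$, and so it has dimension $\nu\le\dim\mathfrak g$.

Let $\zeta$ be the orthogonal projection of $\Psi$ onto the range of $\Psi_1$. By the inverse function theorem, we can replace $(D,n)$ by coordinates $(\xi,\zeta)$, with $\xi\in\mathbb R^\nu$, depending smoothly on $k'$. For fixed $k'$, the set $\{\|\Psi\|\le C\varepsilon\}$ lies in $\{\|\zeta\|\le C\varepsilon\}$. It is therefore covered by $C\varepsilon^{-\nu}$ balls of radius $\varepsilon$. If $\nu<\dim\mathfrak g$, its projection to $\mathfrak g$ has volume at most $C\varepsilon$, as required.

Let $\nu=\dim\mathfrak g$, and take $\ell$ from Lemma 3.2. Write $\ell=\tilde\ell\circ P_I$ on $\mathbb U\times\mathbb U$, and let $f(\xi;k')$ be the restriction of $\tilde\ell\circ\Psi$ to $\zeta=0$. Since $\tilde\ell\circ\Psi_1=0$, the function $f(\cdot\,;I)$ has a critical point at the origin, with Hessian $Q_\ell$ restricted to $\ker\Psi_1$. The vector $(0,w)$ belongs to the radical of $Q_\ell$, so this Hessian has rank at least $\rho$.

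By the Morse lemma with parameters [16, Appendix C.6], a further change of coordinates gives

$$f=\sum_{i=1}^{\rho}\pm\xi_i^2+f_0(\xi_{\rho+1},\dots,\xi_\nu;k').$$

On a bounded neighborhood, $\{\xi:|f|\le C\varepsilon\}$ therefore has volume at most $C\varepsilon^{\rho/2}\log(1/\varepsilon)$, uniformly in $k'$. Since $f$ is Lipschitz, the same bound holds for the $\varepsilon$-neighborhood of this set. Now $\|\Psi\|\le C\varepsilon$ implies $\|\zeta\|\le C\varepsilon$ and $|f|\le C\varepsilon$. Hence $\{\|\Psi\|\le C\varepsilon\}$ is covered by $C\varepsilon^{\rho/2-\nu}\log(1/\varepsilon)$ balls of radius $\varepsilon$. Projecting to $\mathfrak g$ and integrating over $k'$ proves (3.15). □

**Theorem 3.4.** *Let $\mathcal K$ be a nonpolyhedral symmetric cone, and let $L$ be a monotone linear transformation with the GUS-property. Then $\phi_L$ is smooth outside a closed null set, and*

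$$\int_B\|\phi_L'(q)\|^p\,dq<\infty\qquad\text{for }1\le p<p_*.$$

*For these $p$, we have $\phi_L\in W^{1,p}_{\rm loc}$, and (1.2) holds.*

*Proof.* The Lipschitz homeomorphism $N$ maps the noninvertible elements onto a closed null set. By Lemma 3.1, $J(z)$ is nonsingular for every invertible $z$. Thus $\phi_L=\Pi\circ N^{-1}$ is smooth outside that null set, and

$$\phi_L'(N(z))=-\Omega J(z)^{-1}. \tag{3.16}$$

It suffices to treat $p=2+t$ with $0<t<p_*-2$. Choose $R$ with $N^{-1}(B)\subset RB$. Since $\|J\|\le\|L\|+1$, we have $|\det J|\le C\sigma$. A change of variables gives

$$\int_B\|\phi_L'\|^p\,dq\le\int_{RB}\sigma^{-p}|\det J|\,dz\le C\int_{RB}\sigma^{-1-t}\,dz.$$

Apply (2.4), whose density is bounded on $RB$. Split the integral according to the signs of the $\lambda_i$ and the index $b$ of Lemma 3.1. On each piece, write $\delta(k)=\delta(k\mathcal N(c,e_b),W)$. By (3.2), the integral over $\lambda_b$ is at most

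$$C\int_{\mathbb R}\big(|\lambda_b|+\mu\,\delta(k)^2\big)^{-1-t}\,d\lambda_b\le C\mu^{-t}\delta(k)^{-2t}.$$

The factor $\mu^{-t}$ is locally integrable in the remaining eigenvalues, because $t<1$. The factor $\delta^{-2t}$ is integrable by Lemma 3.3. This proves that the integral is finite.

Finally, $\phi_L$ is continuous and semialgebraic. On each line segment its coordinates are therefore piecewise monotone and piecewise $C^1$, with finitely many pieces [17], and so they are absolutely continuous. A continuous mapping that is absolutely continuous on lines and has partial derivatives in $L^p_{\rm loc}$ belongs to $W^{1,p}_{\rm loc}$ [18, Theorem 2.1.4]. This also gives (1.2). □

*Remark 3.5.* The ultra P-property implies the GUS-property [5]. Since $p_*>2$, the converse of [4, Theorem 3.8] therefore holds in mean square on every symmetric cone: a monotone $L$ with the ultra P-property satisfies (1.2) with $p=2$.

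## 4. A Special Class of Linear Transformations

We now show that $p_*$ cannot be reached. The examples have a symmetric part of rank one:

$$Lx=Ax+\langle\eta,x\rangle\eta,\qquad A^T=-A,\quad\eta\ne0. \tag{4.1}$$

These transformations are monotone, since $\langle Lx,x\rangle=\langle\eta,x\rangle^2$. In the next two lemmas, $\mathbb U$ is simple of rank $r\ge2$, and $\mathcal G$ is the identity component of its automorphism group.

**Lemma 4.1.** *Let $L$ be monotone with the GUS-property on $\mathbb U$, and let $p>2$. If*

$$\int_{\mathcal G}\langle Lke_1,ke_1\rangle^{2-p}\,dk=\infty, \tag{4.2}$$

*then $\int_B\|\phi_L'\|^p\,dq=\infty$.*

*Proof.* Consider the points $z=k(te_1-\sum_{j\ge2}\mu_je_j)$ with $j\le\mu_j\le j+\frac12$ and $0<t<t_0$, where $t_0$ is small. On this set the density in (2.4) is bounded below.

Put $u=ke_1$, and let $P_u$ be the orthogonal projection onto $\mathbb Ru$. By (2.6), we have $\Omega u=u$ and $J=LP_u+I-P_u+O(t)$, uniformly in $k$ and the $\mu_j$. Thus $\det J=\langle Lu,u\rangle+O(t)$. In an orthonormal basis starting with $u$, the $(1,1)$ cofactor of $J$ is $1+O(t)$. By (3.16) and Cramer's rule,

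$$\|\phi_L'(N(z))\|\ge|\langle u,J^{-1}u\rangle|\ge\frac1{2|\det J|}.$$

Therefore

$$\|\phi_L'(N(z))\|^p\,|\det J|\ge C^{-1}\big(\langle Lu,u\rangle+t\big)^{1-p}.$$

The integral of the right side over $0<t<t_0$ is at least $C^{-1}\langle Lu,u\rangle^{2-p}$. By (2.4) and (4.2), the integral of $\|\phi_L'\|^p$ over a bounded set is infinite. Since $\phi_L'$ is homogeneous of degree zero, so is its integral over $B$. □

**Lemma 4.2.** *For each $0\ne\eta\in\mathbb U$, the transformation (4.1) has the GUS-property for a dense set of skew-symmetric $A$.*

*Proof.* By Lemma 2.3(a), the GUS-property fails only if there are an idempotent $c$ and a unit vector $h\in\mathbb U(c,1)$ with

$$\langle\eta,h\rangle=0,\qquad Ah\in\mathbb U(c,0). \tag{4.3}$$

Fix the rank of $c$, and put $m=\dim\mathbb U(c,1)+\dim\mathbb U(c,\frac12)$. The pairs $(c,h)$ form a semialgebraic manifold of dimension $m-1$.

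The function $\langle\eta,h\rangle$ does not vanish on any nonempty open subset of this manifold. Otherwise $\eta\perp\mathbb U(kc,1)$ for some $c$ and all $k$ near $I$. For a primitive idempotent $u\in\mathbb U(c,1)$, the analytic function $\langle\eta,ku\rangle$ would then vanish on all of $\mathcal G$. This is impossible, because the primitive idempotents span $\mathbb U$. So the first condition in (4.3) leaves a set of pairs of dimension at most $m-2$.

For each pair, the map $A\mapsto Ah$ is onto $h^\perp$, in which $\mathbb U(c,0)$ has codimension $m-1$. The second condition in (4.3) thus imposes $m-1$ independent linear equations on $A$. Hence the exceptional $A$ lie in a semialgebraic set of codimension at least one [17]. Taking the union over the finitely many ranks of $c$ completes the proof. □

**Theorem 4.3.** *Let $\mathcal K$ be a nonpolyhedral symmetric cone.*

(a) *There is a monotone linear transformation $L$ with the GUS-property such that*

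$$\int_B\|\phi_L'(q)\|^{p_*}\,dq=\infty.$$

*Hence $\phi_L\notin W^{1,p_*}_{\rm loc}$, and (1.2) fails for every $p\ge p_*$.*

(b) *If $\mathcal K$ is a product of second-order cones and half-lines, then $L$ can also be chosen with the ultra P-property.*

*Proof.* Choose a simple factor $\mathbb U$ attaining the minimum in (2.1). We construct $L$ on $\mathbb U$ and extend it by the identity on the other factors. The problem then splits, so monotonicity, the GUS-property, and the divergence of the integral are preserved.

(a) Take $L$ as in (4.1), with $A$ supplied by Lemma 4.2 and with

$$\eta=e_1\quad\text{if }d=1,\qquad\eta=e_1-e_2\quad\text{if }d\ge2.$$

If $d=1$, then $\mathbb U=S^n$ and $ke_1=vv^T$, with $v$ uniformly distributed on the unit sphere. Hence $\langle Lke_1,ke_1\rangle=v_1^4$. For $p=9/4$, the integrand in (4.2) is $1/|v_1|$, which is not integrable.

If $d\ge2$ and $p=5/2$, the integrand is $1/|\langle\eta,u\rangle|$, with $u$ uniformly distributed on the manifold of primitive idempotents. Choose $\theta\in\mathbb U_{12}$ with $\theta^2=e_1+e_2$. Along the curve of primitive idempotents

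$$u(\alpha)=\cos^2\alpha\,e_1+\sin^2\alpha\,e_2+\sin\alpha\cos\alpha\,\theta,$$

we have $\langle\eta,u(\alpha)\rangle=\cos2\alpha$. So $\langle\eta,u\rangle$ has a zero at which its differential does not vanish, and the integral diverges again. In both cases Lemma 4.1 applies.

(b) Now $\mathbb U$ has rank two. Keep the same $\eta$. We first arrange that

$$L\text{ is invertible}\quad\text{and}\quad\zeta:=(L^T)^{-1}\eta\text{ has positive eigenvalues}. \tag{4.4}$$

If $\dim\mathbb U$ is odd, put $\zeta=e_1+e_2$ when $d=1$, and $\zeta=2e_1+e_2$ otherwise. Then $\langle\eta,\zeta\rangle=1$, and any skew-symmetric $A$ with kernel $\mathbb R\zeta$ gives (4.4). If $\dim\mathbb U$ is even, then $\eta$ is orthogonal to $\zeta=e_1+e_2$, and any invertible skew-symmetric $A$ with $A\zeta=-\eta$ gives (4.4). Condition (4.4) is open in $A$. By Lemma 4.2, it can therefore be met together with the GUS-property, and the argument for (a) applies to this $L$.

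Consider $\widetilde L=L^{-1}$. It is monotone, it has the GUS-property, and

$$\phi_{\widetilde L}(-L^{-1}q)=L\phi_L(q)+q. \tag{4.5}$$

So the integral in (a) also diverges for $\widetilde L$. Moreover, $\langle\widetilde Lx,x\rangle=\langle\zeta,x\rangle^2>0$ for every nonzero $x$ in the cone of $\mathbb U$.

Let $\Gamma$ be an automorphism of that cone. The compression of $\Gamma^T\widetilde L\Gamma$ to the line through a primitive idempotent $u$ is the positive scalar $\langle\widetilde L\Gamma u,\Gamma u\rangle$. The transformation $\Gamma^T\widetilde L\Gamma$ itself has the GUS-property, by the substitution $x\mapsto\Gamma x$. Hence it has the P-property [15, Theorem 14]. Thus $\widetilde L$ has the ultra P-property on $\mathbb U$.

Finally, automorphisms of $\mathcal K$ permute its irreducible factors, and the P-property is preserved by direct sums. So the extension of $\widetilde L$ by the identity has the ultra P-property on $\mathbb V$. □

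In the smallest nonpolyhedral case, an extremal transformation can be written down explicitly.

*Example 4.4.* Let $\mathcal K^3=\{x\in\mathbb R^3:x_0\ge\sqrt{x_1^2+x_2^2}\}$, and let

$$L=\begin{bmatrix}1&1&0\\1&1&1\\0&-1&0\end{bmatrix},\qquad \widetilde L=L^{-1}=\begin{bmatrix}1&0&1\\0&0&-1\\-1&1&0\end{bmatrix}.$$

Then $x^TLx=(x_0+x_1)^2$. At the primitive idempotent $\frac12(1,\cos\alpha,\sin\alpha)$, this form equals $\frac14(1+\cos\alpha)^2$. It vanishes only at $\alpha=\pi$, and it does so to fourth order. The matrix $L$ is invertible, and $L(1,-1,0)^T=(0,0,1)^T$ is not a multiple of $(1,1,0)^T$. Hence $W_L$ is admissible, $L$ has the GUS-property, and (4.2) holds with $p=9/4$.

Since $x^T\widetilde Lx=x_0^2$, the proof of Theorem 4.3(b) shows that $\widetilde L$ is monotone and has the ultra P-property. By Theorem 3.4, Lemma 4.1, and (4.5), for $p\ge1$ we have

$$\phi_{\widetilde L}\in W^{1,p}_{\rm loc}\quad\Longleftrightarrow\quad p<\tfrac94.$$

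In particular, the converse of [4, Theorem 3.8] fails for ordinary Lipschitz continuity.

## 5. Concluding Remarks

For monotone linear transformations with the GUS-property, we have found the exact range of Sobolev exponents guaranteed on each nonpolyhedral symmetric cone. It is $p<9/4$ when a real semidefinite factor of order at least two is present, and $p<5/2$ otherwise. The constants in the estimates depend on the transformation and on the cone. On products of second-order cones, the ultra P-property does not enlarge the range. We have not determined whether it does so on simple algebras of rank at least three, nor which exponents remain available without monotonicity.
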